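# Sharp Strong-Coupling Cost Laws for Schrödinger Bridges over Kinetic Swarms in Free Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interacting swarm can be steered by canceling its interaction and applying a controller designed for free particles. We determine how far optimal control can improve on this baseline when the interaction is strong. We work in $\mathbb R^d$, for any $d\ge1$, with fixed horizon and noise, and with bounded endpoint densities that satisfy a polynomial decay condition. For Cucker–Smale alignment of strength $K$, the optimal cost is of order $K^2$ whenever the two spatial marginals are not translates of each other. Only a constant factor can then be saved. For a Morse potential of strength $\lambda$, the optimal cost is $O(\lambda)$. This order is exact whenever the endpoints have different interaction energies, and in that case the baseline costs order $\lambda^2$. The linear cost is attained by a feedback that evaporates the swarm, transports the resulting gas, and condenses it onto the target.

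## I. Introduction

The forces that organize a swarm also resist attempts to reshape it. Alignment opposes relative motion, attraction opposes dispersal, and repulsion opposes assembly. It is therefore natural to ask how the effort of reshaping grows with the strength of these forces.

Eldesoukey, Haider, Napolitano, Chen, and Halder [1] formulated minimum-energy steering of noisy inertial swarms as a *Schrödinger bridge problem*, for Cucker–Smale and Morse interactions. They compared their computed controllers with an *interaction-canceling baseline* and obtained a lower cost in each of three examples. The problem is nonconvex, so these computations leave open how large the gain can be. Here we determine its order at strong coupling, through bounds on the global infimum.

**Scope and Significance**

The baseline applies a force proportional to the coupling, so its cost is at most quadratic. For Cucker–Smale alignment, we show that every change of spatial shape requires a quadratic cost.

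A Morse potential of strength $\lambda$ instead presents an energy barrier, which gives only a lower bound of order $\lambda$ when the endpoint energies differ. Our main result is that this order is attained. The corresponding control is smaller than the coupling by a factor $\sqrt\lambda$ in root mean square. It must nevertheless break up every bound cluster and reach the target density exactly.

The construction adds velocity diffusion only where the phase-space density is close to its current maximum. This lowers the maximum in stages, whose durations and costs are both summable.

**Relation to Prior Work**

The closest works are [1], its sequel [2] on general interactions, and the study of kinetic mean-field planning in [3]. They concern optimality systems, algorithms, existence, and penalization. Long-horizon estimates are known for first-order mean-field bridges [4] and for non-interacting kinetic bridges [5]. Both papers use time reversal, as we do.

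Related controllability results include steering toward flocks and mills [6, 7], control of the Vlasov–Poisson system by localized sources [8], and controllability of linear systems with vanishing energy [9]. To our knowledge, the growth of the bridge cost with the coupling has not been determined for either model.

Our proof borrows Serre's compensated integrability [10] and the idea of an interaction Morawetz functional [11]. Supremum bounds by Moser or De Giorgi iteration are well established for kinetic equations [12–14]. We prove a version with the dependence on the force that our construction needs.

## II. Bridge Formulations and Cost Laws

### A. Stochastic Control Formulation

Fix $d\ge1$ and $\sigma,T>0$. The phase-space density $\mu_t$, with spatial marginal $\rho_t$, obeys

$$
\partial_t\mu_t+v\cdot\nabla_x\mu_t+\nabla_v\cdot\big(\mu_t(\mathcal I[\mu_t]+u_t)\big)=\frac{\sigma^2}{2}\Delta_v\mu_t. \tag{1}
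$$

The feedback $u_t(x,v)$ has cost

$$
J=\frac1{2\sigma^2}\int_0^T\!\!\int |u_t|^2\mu_t\,dx\,dv\,dt .
$$

The interaction is either $\mathcal I=Kf$ or $\mathcal I=\lambda g$, where

$$
f[\mu](x,v)=\int\frac{\tilde v-v}{(1+|x-\tilde x|^2)^{\gamma}}\,\mu(\tilde x,\tilde v)\,d\tilde x\,d\tilde v,
\qquad g[\rho]=-\nabla W*\rho .
$$

Here $\gamma\ge0$, and $W$ is even and Lipschitz with

$$
|W(x)|+|\nabla W(x)|\le Ce^{-c|x|}\quad\text{a.e.} \tag{2}
$$

Every Morse potential $C_Re^{-|x|/\ell_R}-C_Ae^{-|x|/\ell_A}$ satisfies these assumptions.

A pair $(\mu,u)$ is *admissible* if $\mu_t$ is a weakly continuous curve of probability densities with bounded second moments, $J<\infty$, and (1) holds in distributions. The moment identities used below follow by cutting off the test functions. We write $\mathcal C_{\rm CS}(K)$ and $\mathcal C_{\rm M}(\lambda)$ for the infimum of $J$ subject to $\mu_0=\mu_{\rm initial}$ and $\mu_T=\mu_{\rm final}$.

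Let $\mathcal D$ be the set of bounded probability densities $\mu$ on $\mathbb R^{2d}$ such that

$$
\omega\mu\in L^2,\qquad \omega=(1+|x|^2+|v|^2)^{(2d+5)/4}.
$$

These densities have finite second moments by Cauchy–Schwarz. The bound $\mu\le C(1+|x|+|v|)^{-2d-3}$ suffices for membership.

### B. Non-Interacting Bridges and the Baseline

For $\Theta>0$, the least value of $\int_0^\Theta|\ddot x|^2dt$ among paths joining $(x',v')$ to $(x'',v'')$ is

$$
\mathcal A=\frac{|v''-v'|^2}{\Theta}+\frac{12}{\Theta^3}\Big|x''-x'-\frac\Theta2(v'+v'')\Big|^2 .
$$

**Lemma 1.** *Let $p',p''\in\mathcal D$ be bounded by $F$. Consider (1) with $\mathcal I=0$ and with $\delta>0$ in place of $\sigma^2/2$. There is an admissible pair $(p,b)$ joining $p'$ to $p''$ in time $\Theta$, with $p_t\le16^dF$ and*

$$
\int_0^\Theta\!\!\int|b|^2p\le\iint\mathcal A\,p'p''+4\delta\log\big(F(4\delta\Theta^2)^d\big). \tag{3}
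$$

*Proof.* Let $Q$ be the law of $dX=V\,dt$, $dV=\sqrt{2\delta}\,dB$, started from $p'$. Its transition density is $(2\pi\delta\Theta^2/\sqrt3)^{-d}e^{-\mathcal A/(4\delta)}$. Let $P$ be the mixture of its bridges with endpoint law $p'\otimes p''$. The relative entropy is

$$
H(P,Q)=\int p''\log p''+d\log\frac{2\pi\delta\Theta^2}{\sqrt3}+\frac1{4\delta}\iint\mathcal A\,p'p''.
$$

By Girsanov's theorem under finite entropy [15], $P$ has an adapted velocity drift of expected energy $4\delta H(P,Q)$. Its conditional expectation given $(X_t,V_t)$ is a feedback $b$ for the same marginals. Jensen's inequality gives (3).

Under $P$, the path is the cubic interpolant of its endpoint states plus an independent Gaussian process. At time $s\Theta$, the interpolated state has Jacobian $(1-s)^{4d}$ with respect to the initial state and $s^{4d}$ with respect to the final state. One of these is at least $16^{-d}$. Conditioning on the other endpoint and on the Gaussian process gives the density bound. ∎

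Now fix any admissible non-interacting pair $(\mu^0,u^0)$ with the prescribed endpoints. The *baseline* is the control $u^0-\mathcal I[\mu^0]$. In [1], the pair is the non-interacting Schrödinger bridge. The baseline costs $\mathcal B_{\rm CS}$ and $\mathcal B_{\rm M}$ satisfy

$$
\mathcal C_{\rm CS}(K)\le\mathcal B_{\rm CS}(K)\le C(1+K^2),\qquad
\mathcal C_{\rm M}(\lambda)\le\mathcal B_{\rm M}(\lambda)\le C(1+\lambda^2). \tag{4}
$$

### C. Strong-Coupling Laws

Assume $\mu_{\rm initial},\mu_{\rm final}\in\mathcal D$. The symbol $\asymp$ denotes upper and lower bounds with positive constants, valid for all sufficiently large coupling.

**Theorem 1.** *If $\rho_{\rm final}$ is not a translate of $\rho_{\rm initial}$, then for every $\gamma\ge0$,*

$$
\mathcal C_{\rm CS}(K)\asymp\mathcal B_{\rm CS}(K)\asymp K^2 .
$$

For the second model, define

$$
\mathcal E(\rho)=\frac12\iint W(x-y)\rho(x)\rho(y)\,dx\,dy,\qquad e(\rho)=\mathcal E(\rho)-\inf\mathcal E,
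$$

where the infimum is over probability densities. Let $e_0$ and $e_T$ be the values of $e$ at the two endpoints.

**Theorem 2.** *There is a finite constant $C_*$, depending only on $d$ and $W$, such that*

$$
\frac{(\sqrt{e_T}-\sqrt{e_0})^2}{\sigma^2T}
\le\liminf_{\lambda\to\infty}\frac{\mathcal C_{\rm M}(\lambda)}{\lambda}
\le\limsup_{\lambda\to\infty}\frac{\mathcal C_{\rm M}(\lambda)}{\lambda}
\le\frac{C_*}{\sigma^2T}.
$$

*If $e_0\ne e_T$, then $\mathcal C_{\rm M}(\lambda)\asymp\lambda$, whereas $\mathcal B_{\rm M}(\lambda)\asymp\lambda^2$.*

When only the spatial marginals are prescribed, the objective in [1] is $H(\mu_0,\nu_0)+J$, where $\nu_0$ is a prior density.

**Corollary.** *Suppose that $\nu_0\in\mathcal D$ has spatial marginal $\rho_{\rm initial}$, and that $\int e^{c|v|^2}\nu_0<\infty$ for some $c>0$. Suppose also that $\rho_{\rm final}$ is the spatial marginal of a member of $\mathcal D$. Then the value of the problem with spatial constraints is:*

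- *$\asymp K^2$ for Cucker–Smale alignment, if the two marginals are not translates;*
- *$O(\lambda)$ for the potential $\lambda W$, and $\asymp\lambda$ if $e_T>e_0$.*

## III. Bridges under Strong Cucker–Smale Alignment

We prove Theorem 1. The communication weight may decay at infinity, and the control may send part of the swarm far away. We therefore use a dissipation estimate that can be localized to triples of nearby agents.

### A. A Three-Agent Dissipation Estimate

Take any admissible pair. At each time, let $(X_i,V_i)$, $i\ge1$, be independent with law $\mu_t$. Put

$$
V_{ij}=V_i-V_j,\qquad \langle v\rangle=\sqrt{1+|v|^2},\qquad h(v)=\nabla\langle v\rangle=\frac{v}{\langle v\rangle}.
$$

The map $h$ is odd and monotone, with $|h|\le1$ and $\nabla\cdot h\le d$. In particular,

$$
D_{12;3}:=V_{12}\cdot\big(h(V_{13})-h(V_{23})\big)\ge0 .
$$

Using (1) and exchanging the labels 1 and 2 in the alignment term, we obtain

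$$
\frac d{dt}\mathbb E\langle V_{13}\rangle
\le-K\,\mathbb E\frac{D_{12;3}}{(1+|X_1-X_2|^2)^\gamma}+2\mathbb E|u_t|+d\sigma^2. \tag{5}
$$

Since $V_{12}+V_{23}+V_{31}=0$,

$$
D_{12;3}+D_{23;1}+D_{31;2}=\sum_{1\le i<j\le3}\frac{|V_{ij}|^2}{\langle V_{ij}\rangle}.
$$

Let $G_R$ be the event that $X_1,X_2,X_3$ are pairwise within distance $R$. This event is symmetric in the three labels. Restricting the dissipation in (5) to $G_R$ and integrating gives

$$
Y_R:=\int_0^T\mathbb E\Big[\frac{|V_{12}|^2}{\langle V_{12}\rangle}\mathbf 1_{G_R}\Big]dt
\le\frac{C(1+R^2)^\gamma}{K}\Big(1+\int|v|\mu_0+\sqrt J\Big). \tag{6}
$$

### B. The Cost of Changing Shape

There are $n\ge3$ and $\varphi\in C_c^\infty(\mathbb R^{d(n-1)})$ such that

$$
\mathbb E\,\varphi(X_2-X_1,\dots,X_n-X_1)
$$

has different values under $\rho_{\rm initial}$ and $\rho_{\rm final}$. Otherwise, these difference vectors would have equal laws for all $n$. Averaging their entries and applying the law of large numbers would show that $\mathbb EX_1-X_1$ has the same law at both endpoints. The marginals would then be translates.

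Let $\Delta>0$ be the absolute difference of the two values. Choose $R$ so that all $n$ positions are pairwise within distance $R$ on the support of $\varphi$. Differentiating the expectation in time and using exchangeability gives

$$
\Delta\le C\int_0^T\mathbb E\big[|V_{12}|\mathbf 1_{G_R}\big]dt
\le C\big(\varepsilon T+(1+\varepsilon^{-1})Y_R\big)
$$

for every $\varepsilon>0$. A small choice of $\varepsilon$ bounds $Y_R$ from below. By (6),

$$
K\le C\Big(1+\int|v|\mu_0+\sqrt J\Big), \tag{7}
$$

where $C$ depends only on $d,\gamma,\sigma,T$ and the two spatial marginals. Together with (4), this proves Theorem 1. ∎

## IV. Bridges under a Strong Morse Potential

### A. The Energy Barrier

Every admissible pair satisfies

$$
\frac d{dt}\big(\mathbb E|V|^2+2\lambda e(\rho_t)\big)=2\mathbb E[u_t\cdot V]+d\sigma^2. \tag{8}
$$

To differentiate $\mathcal E$, first mollify $W$. The mollified forces converge boundedly and pointwise, because $\nabla W*\rho_t$ is continuous for $\nabla W\in L^\infty$ and $\rho_t\in L^1$.

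Set $y=(1+\mathbb E|V|^2+2\lambda e(\rho_t))^{1/2}$. Then $|\dot y|\le(\mathbb E|u_t|^2)^{1/2}+d\sigma^2/2$, so

$$
|y_T-y_0|\le\sqrt{2\sigma^2TJ}+d\sigma^2T/2. \tag{9}
$$

Since $y_T-y_0=\sqrt{2\lambda}(\sqrt{e_T}-\sqrt{e_0})+O(1)$, the lower bound in Theorem 2 follows.

Integrating (8) directly and applying Cauchy–Schwarz also gives

$$
J\int_0^T\mathbb E|V|^2dt\ge(1-o(1))\frac{\lambda^2(e_T-e_0)^2}{2\sigma^2}. \tag{10}
$$

The baseline evolution does not depend on $\lambda$. Hence (4) and (10) give $\mathcal B_{\rm M}\asymp\lambda^2$ when $e_0\neq e_T$.

### B. Evaporation with a Small Control

Set $S=\sqrt\lambda$ and

$$
p_t(x,v)=S^d\mu_{t/S}(x,Sv),\qquad \tilde u_t(x,v)=S^{-2}u_{t/S}(x,Sv),\qquad \delta=\frac{\sigma^2}{2S^3}.
$$

From now on, $\rho_t$ denotes the spatial marginal of $p_t$, and $g=g[\rho_t]$. The problem becomes

$$
\partial_tp+v\cdot\nabla_xp+\nabla_v\cdot\big(p(g+\tilde u)\big)=\delta\Delta_vp,
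\qquad J=\frac{S^3}{2\sigma^2}\int_0^{TS}\!\!\int|\tilde u|^2p. \tag{11}
$$

The interaction now has unit strength. We need a control whose energy is of the order of the inverse horizon.

For a bounded continuous function $k\ge0$, the feedback $\tilde u=-k(p)\nabla_v\log p$ turns (11) into the *heating equation*

$$
\partial_tp+v\cdot\nabla_xp+g\cdot\nabla_vp=\nabla_v\cdot\big(D(p)\nabla_vp\big),\qquad D=\delta+k. \tag{12}
$$

We set $\nabla_v\log p=0$ where $p=0$. Appendix A constructs, from any $p_0\in\mathcal D$, a solution that stays in $\mathcal D$ and satisfies $p_t\le\|p_0\|_\infty$. It also satisfies

$$
\int_0^\tau\!\!\int D|\nabla_vp|^2\le\frac12\|p_0\|_\infty,
\qquad
\frac d{dt}\Big(\frac12\int|v|^2p+\mathcal E(\rho_t)\Big)\le d\sup D, \tag{13}
$$

$$
\int_0^\tau\!\!\int D\frac{|\nabla_vp|^2}{p}\le\int p_0\log p_0-\int p_\tau\log p_\tau. \tag{14}
$$

All solutions of (12) below are of this kind.

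On an interval of length $\tau$, we measure the force felt by the swarm through

$$
\Gamma=\Big(\frac1\tau\int_0^\tau\!\!\int|g|^{d+2}\rho_t\,dx\,dt\Big)^{1/(d+2)} .
$$

The next two lemmas are proved in Appendices B and C. The first shows that heating lowers the peak density when the force is not too large. The second shows that a low peak makes the force small.

**Lemma 2.** *There is $c_d>0$ with the following property. Let $p\le F$ solve (12) on $[0,\tau]$, with $D(r)=\kappa$ for $r\ge F/2$. If*

$$
F^{-1/d}\le c_d\,\kappa\tau^2,\qquad F^{-1/d}\,\Gamma\le c_d(\kappa\tau)^{3/2}, \tag{15}
$$

*then $p_\tau\le3F/4$.*

**Lemma 3.** *Let $p_t$, $0\le t\le\tau$, be probability densities with $p_t\le F$ and $\int|v|^2p_t\le A^2$, where $A\ge1$. Suppose that $\rho=\int p\,dv$ and $j=\int vp\,dv$ satisfy*

$$
\partial_t\rho+\nabla\cdot j=0,\qquad \partial_tj+\nabla\cdot\!\int v\otimes v\,p\,dv=\rho\bar b. \tag{16}
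$$

*Then the following hold, with $C=C(d,W)$.*

*(i) If $\bar b=g$ and $F\le1$, then $(F^{-1/d}\Gamma)^{d+2}\le CA^{2d}\big(F^{-1/d}/\tau+F^{1/3}\big)$.*

*(ii) If $\int_0^\tau\!\int\rho|\bar b|\le A$, then $\Gamma^{d+2}\le CA^{2d}F^2/\tau$.*

Together they give an evaporation scheme whose bounds do not depend on the initial peak.

**Proposition.** *There is $C_0=C_0(d,W)\ge1$ with the following property. Let $L\ge1$, $0<\delta\le1/L$, and $p_0\in\mathcal D$ with $\int|v|^2p_0\le1$. Then there is a finite concatenation of solutions of (12), starting from $p_0$ and of total duration $t_*\le C_0L$, such that*

$$
p_{t_*}\le L^{-d},\qquad \sup_t\int|v|^2p_t\le C_0,\qquad
\int_0^{t_*}\!\!\int k^2\frac{|\nabla_vp|^2}{p}\le\frac{C_0}L. \tag{17}
$$

*Proof.* Put $F_n=(3/4)^n\|p_0\|_\infty$. We perform one stage for each $n\ge0$ with $F_n>L^{-d}$. Let $\alpha=1/(30d^2)$ and

$$
w_n=\min(F_n,F_n^{-1})^{\alpha}+(L^dF_n)^{-\alpha},\qquad
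\tau_n=Aw_nL,\qquad \kappa_n=\frac{Aw_n}{L},
$$

where $A\ge1$ will be chosen below. We have $w_n\le2$. Summing geometric series gives $\sum_nw_n\le C(d)$.

Stage $n$ has duration $\tau_n$. It uses a continuous function $k$ with values in $[0,\kappa_n]$, equal to $0$ below $F_n/4$ and to $\kappa_n$ above $F_n/2$. By (13), throughout all stages,

$$
\int|v|^2p_t\le1+2\|W\|_\infty+2d\sum_n(\delta+\kappa_n)\tau_n\le CA^2. \tag{18}
$$

Here and below, $C$ is independent of $A$.

We show by induction that $p\le F_n$ during stage $n$. Assuming this, we check (15) with $\kappa=\delta+\kappa_n$. Drop the index $n$. Then

$$
\kappa\tau^2\ge A^3w^3L,\qquad(\kappa\tau)^{3/2}\ge A^3w^3 .
$$

Each summand in $w$ is at most $\min(1,w)$. Hence $(L^dF)^{-1/d}\le w^r$ for $0\le r\le30d$. Taking $r=3$ gives the first condition in (15) once $c_dA^3\ge1$.

For the second condition, suppose first that $F\ge1$. Then

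$$
F^{-1/d}\Gamma\le\|\nabla W\|_\infty w^3.
$$

If $F<1$, take $r=3d+7$, and note that $F^{1/3}=(F^\alpha)^{10d^2}\le w^{3d+6}$. Solutions of (12) satisfy (16) with $\bar b=g$. Lemma 3(i) and (18) therefore give

$$
(F^{-1/d}\Gamma)^{d+2}\le CA^{2d}w^{3d+6}.
$$

In both cases, $F^{-1/d}\Gamma\le CA^2w^3$. A sufficiently large $A=A(d,W)$ thus ensures (15) at every stage. Lemma 2 completes the induction.

The total duration is $AL\sum_nw_n$. Since $k$ vanishes below $F_n/4$, (13) bounds the control energy of stage $n$ by

$$
\frac{4\kappa_n}{F_n}\iint D|\nabla_vp|^2\le2\kappa_n .
$$

The total energy is at most $2AL^{-1}\sum_nw_n$, which completes (17). ∎

### C. Assembling the Bridge

Take $L=TS/(4C_0)$. For large $S$, we have $L\ge1$ and $\delta\le1/L$. Both rescaled endpoint densities then satisfy $\int|v|^2p\le1$ and $\int|x|^2p\le L^2$. In this subsection, constants $C$ depend only on $d$ and $W$. The threshold for $S$ may depend on all the data.

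1. **(Evaporation)** Apply the Proposition to the rescaled initial density. It reaches a density $p'\le L^{-d}$ in time at most $TS/4$, with control energy at most $C_0/L$. The velocity bound in (17) gives $\int|x|^2p'\le CL^2$.

2. **(Condensation)** Apply the Proposition to the rescaled final density with $v$ replaced by $-v$. Call the resulting evolution $\hat p$ and its duration $\hat t$. The curve $p_t(x,v)=\hat p_{\hat t-t}(x,-v)$ ends at the target. It starts at a density $p''$ with the same bounds as $p'$.

   This curve solves (12) with the sign of the right side reversed. It therefore solves (11) with $\tilde u=(2\delta+k)\nabla_v\log p$. By (14) and (17), its control energy is at most
   $$
   \frac{2C_0}L+8\delta\Big(\int\hat p_0\log\hat p_0-\int\hat p_{\hat t}\log\hat p_{\hat t}\Big).
   $$
   The entropy difference is $O(\log S)$, because $\|\hat p_0\|_\infty=O(S^d)$ and $\hat p_{\hat t}$ has second moments $O(S^2)$. Since $\delta=O(S^{-3})$, the energy is at most $C/L$ for large $S$.

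3. **(Transport of the gas)** The time $\Theta$ left between these two phases lies in $[2C_0L,4C_0L]$. Join $p'$ to $p''$ by the pair $(p,b)$ of Lemma 1. The logarithm in (3) is negative for large $S$, so the moment bounds give $\iint|b|^2p\le C/L$. Since $\delta\Theta\le C$, it follows that $\iint|b|p\le C$ and $\sup_t\int|v|^2p_t\le C$.

   Lemma 3(ii), with $\rho\bar b=\int bp\,dv$ and $F=16^dL^{-d}$, now yields
   $$
   \Gamma^{d+2}\le CL^{-2d-1}\le CL^{-d-2}.
   $$
   Thus $\iint|g|^2p\le\Theta\Gamma^2\le C/L$. The control $\tilde u=b-g$ realizes this phase in (11) with energy at most $C/L$.

Concatenating evaporation, transport, and condensation gives an admissible pair with the exact endpoints. Its cost is

$$
J\le\frac{S^3}{2\sigma^2}\cdot\frac CL=\frac{C_*\lambda}{\sigma^2T}.
$$

This completes the proof of Theorem 2. ∎

### D. Constraints on Positions Alone

The upper bounds in the Corollary follow by taking $\mu_0=\nu_0$ and any $\mu_T\in\mathcal D$ with the required spatial marginal. For the lower bounds, the entropy inequality gives

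$$
c\int|v|^2\mu_0\le H(\mu_0,\nu_0)+\log\int e^{c|v|^2}\nu_0 .
$$

Write $J'=H(\mu_0,\nu_0)+J$. For alignment, (7) becomes $K\le C(1+\sqrt{J'})$. For the potential, (9) and $y_T\ge\sqrt{2\lambda e_T}$ give

$$
\sqrt{2\lambda}\,(\sqrt{e_T}-\sqrt{e_0})\le C(1+\sqrt{J'}).
$$

This proves the Corollary. ∎

## V. Examples

The three examples of [1] were computed on a periodic spatial domain. Posed on the line, their data satisfy our hypotheses.

**Splitting an aligning swarm.** Examples A and B steer a Gaussian spatial profile to a bimodal one, with Gaussian mixtures as velocity data. Theorem 1 and the Corollary give costs of order $K^2$ for both types of endpoint constraint.

**Compressing a Morse swarm.** Example C uses $W(x)=5e^{-|x|/0.4}-1.3e^{-|x|}$, for which

$$
\widehat W(\xi)=\frac4{1+0.16\xi^2}-\frac{2.6}{1+\xi^2}>0 .
$$

The spatial marginals are $(2s)^{-1}\operatorname{sech}^2(x/s)$, with $s=0.8$ initially and $s=0.4$ finally. Their Fourier transforms $(\pi s\xi/2)/\sinh(\pi s\xi/2)$ decrease strictly in $s$ for $\xi\ne0$. Hence $e_T>e_0$. When the potential is multiplied by $\lambda$, the ratio of the baseline cost to the optimal cost is therefore of order $\lambda$.

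Inequality (10) also has a computational consequence for this example. Any controller of cost $O(\lambda)$ must produce a time-averaged squared speed at least of order $\lambda$. A velocity domain that stays fixed as $\lambda$ grows cannot contain a near-optimal bridge.

## VI. Conclusions

At strong coupling in $\mathbb R^d$, optimal control improves on interaction cancellation by only a bounded factor when it reshapes a Cucker–Smale swarm. For a Morse swarm with unequal endpoint energies, it improves on cancellation by a factor of the order of the coupling, and no larger order is possible.

We have not identified the optimal constants. For translated profiles in Theorem 1, and for equal energies in Theorem 2, we obtain only upper bounds. The evaporation scheme also uses the unbounded domain, so it does not decide whether the linear law holds on a fixed torus.

## Appendix A: Solutions of the Heating Equation

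First freeze the coefficients, so that $D(t,x,v)\ge\delta$ and $g(t,x)$ are bounded and measurable. For $L^2$ initial data, the linear equation has a unique solution in $C_tL^2_{x,v}\cap L^2_{t,x}H^1_v$, and the $L^2$ energy identity holds [16, Section 5]. Mollification in $(t,x)$ gives the usual chain rule

$$
(\partial_t+v\cdot\nabla_x+g\cdot\nabla_v)\beta(p)=\nabla_v\cdot\big(D\nabla_v\beta(p)\big)-D\beta''(p)|\nabla_vp|^2 \tag{A1}
$$

for $\beta\in C^2$, and by approximation for squared truncations. In particular, $0\le p\le\|p_0\|_\infty$.

The weight satisfies $|v\cdot\nabla_x\omega|+|\nabla_v\omega|\le C\omega$. Test with $\min(\omega,n)^2p$, apply Grönwall's inequality, and let $n\to\infty$. This gives

$$
\sup_t\|\omega p_t\|_2^2+\int_0^\tau\|\omega\nabla_vp_t\|_2^2\,dt\le M^2, \tag{A2}
$$

where $M$ depends only on $p_0$, $\tau$, and the bounds on the coefficients. This estimate justifies mass conservation and the moment identities up to order two.

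For the nonlinear equation, let $\mathcal K\subset L^2((0,\tau)\times\mathbb R^{2d})$ consist of the functions $\tilde p$ such that, for a.e. $t$,

$$
0\le\tilde p_t\le\|p_0\|_\infty,\qquad\int\tilde p_t=1,\qquad\|\omega\tilde p_t\|_2\le M .
$$

This set is closed and convex. Map $\tilde p$ to the linear solution with coefficients $D(\tilde p)$ and $g[\tilde\rho]$. Since $|g[\tilde\rho]|\le\|\nabla W\|_\infty$, one choice of $M$ makes this a map of $\mathcal K$ into itself.

On the image, $\nabla_vp$ is bounded in $L^2$, and $(\partial_t+v\cdot\nabla_x)p$ is bounded in $L^2_{t,x}H_v^{-1}$. Hypoelliptic regularity [17] then gives a local bound in $L^2_{t,v}H_x^{1/3}$. The Aubin–Lions lemma and (A2) show that the image is relatively compact in $L^2$.

Convergence in $\mathcal K$ implies convergence in $L^1$, so the coefficients converge a.e. along subsequences. Linear uniqueness then shows that the map is continuous. Schauder's theorem gives a solution of (12).

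The $L^2$ energy identity and $\|p_0\|_2^2\le\|p_0\|_\infty$ give the first part of (13). The diffusion term equals $\Delta_v\Phi(p)$, where $\Phi(r)=\int_0^rD\le r\sup D$. It contributes nothing to the mass and momentum balances, and contributes $d\int\Phi(p)$ to the energy balance. This proves the rest of (13), as well as (16) with $\bar b=g$.

Finally, integrate (A1) with $\beta(r)=(r+\eta)\log(1+r/\eta)$. The terms containing $\log\eta$ cancel by mass conservation. Letting $\eta\downarrow0$ gives (14).

## Appendix B: Lowering the Peak Density

We prove Lemma 2 using Serre's inequality [10]. Let $\mathsf M$ be an integrable field of symmetric positive semidefinite $(d+1)\times(d+1)$ matrices on $\mathbb R^{1+d}$, whose row-wise divergence is a finite measure. Then

$$
\int(\det\mathsf M)^{1/d}\le C(d)\,\|\operatorname{Div}\mathsf M\|_{\rm TV}^{1+1/d}. \tag{B1}
$$

The version for compactly supported fields implies this one by a cutoff.

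### 1. Normalization

Measure time in units of $\tau$, velocity in units of $\sqrt{\kappa\tau}$, position in units of $\tau\sqrt{\kappa\tau}$, and density in units of $F$. Then $0\le p\le1$ on the time interval $[0,1]$, and $D=1$ on $\{p>1/2\}$. The total mass becomes $m=F^{-1}(\kappa\tau^2)^{-d}$.

With $q=d+2$ and $G=\Gamma\sqrt{\tau/\kappa}$, the rescaled force satisfies $\iint|g|^qp=mG^q$. Assumption (15) gives

$$
m^{1/d}(1+G)\le2c_d. \tag{B2}
$$

### 2. A Gain of Integrability

Let $\phi=(p-\ell)_+$ with $\ell\ge1/2$, and fix $t'\in[0,1)$. In this subsection, time integrals run over $[t',1]$. We claim that for every $R\ge1$,

$$
\iint\phi^{2+4/(5d)}\le CR^{2/5}B^{1+2/(5d)},
\qquad B=\|\phi_{t'}\|_2^2+\frac1R\iint|g|\phi^2. \tag{B3}
$$

By (A1),

$$
(\partial_t+v\cdot\nabla_x+g\cdot\nabla_v)\phi^2=\Delta_v\phi^2-2|\nabla_v\phi|^2. \tag{B4}
$$

Thus both $\sup_t\|\phi_t\|_2^2$ and $2\iint|\nabla_v\phi|^2$ are at most $\|\phi_{t'}\|_2^2$.

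Choose a smooth cutoff $\chi$ supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$. For $i\in\mathbb Z^d$, put

$$
\xi=v/R-i,\qquad y=x/R-it,\qquad\phi_i=\chi(\xi)\phi .
$$

On $\Omega_i=\{(x,v):\xi\in(-1,1)^d\}$, define

$$
B_i=\int_{\Omega_i}(\phi_{t'}^2+\phi_{1}^2)+\int_{t'}^1\!\!\int_{\Omega_i}\Big[\Big(1+\frac{|g|}R\Big)\phi^2+|\nabla_v\phi|^2\Big],
$$

where $\phi_{t'}$ and $\phi_1$ in the first integral denote $\phi$ at times $t'$ and $1$. Bounded overlap gives $\sum_iB_i\le CB$.

Consider the tensor

$$
\mathsf M_i(t,y)=\mathbf 1_{[t',1]}(t)\int(1,\xi)\otimes(1,\xi)\,\phi_i^2\,dv .
$$

In the new variables, free transport is $\partial_t+\xi\cdot\nabla_y$. Integrating (B4) in $v$ against $\chi(\xi)^2(1,\xi)$ therefore gives

$$
\|\operatorname{Div}\mathsf M_i\|_{\rm TV}\le CR^{-d}B_i.
$$

At each $(t,x)$, let $r=\int\phi_i^2dv$ and $I=\int|\nabla_v\phi_i|^2dv$. Where $r>0$, let $\bar v$ and $\Sigma$ be the mean and covariance of the velocity density $\phi_i^2/r$, and set $\theta=(\det\Sigma)^{1/d}$. Then $(\det\mathsf M_i)^{1/d}=R^{-2}r^{1+1/d}\theta$. Using (B1), $dx=R^d\,dy$, and the definition of $B_i$, we find

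$$
\iint r^{1+1/d}\theta\,dx\,dt\le CRB_i^{1+1/d},\qquad\iint I\,dx\,dt\le CB_i. \tag{B5}
$$

Integration by parts gives

$$
r\operatorname{tr}\Sigma^{-1}=-\int\Sigma^{-1}(v-\bar v)\cdot\nabla_v\phi_i^2\,dv
\le2\big(r\operatorname{tr}\Sigma^{-1}\big)^{1/2}I^{1/2}.
$$

Since $\operatorname{tr}\Sigma^{-1}\ge d/\theta$, we obtain $r/\theta\le4I/d$. Cauchy–Schwarz and (B5) now yield

$$
\iint r^{1+1/(2d)}\,dx\,dt\le CR^{1/2}B_i^{1+1/(2d)}. \tag{B6}
$$

The Gagliardo–Nirenberg inequality reads $\int\phi_i^{2+4/d}dv\le CIr^{2/d}$. Interpolating with $\int\phi_i^2dv=r$ gives

$$
\int\phi_i^{2+4/(5d)}dv\le CI^{1/5}\big(r^{1+1/(2d)}\big)^{4/5}.
$$

By Hölder's inequality, (B5), and (B6), the integral of the left side over $(t,x)$ is at most $CR^{2/5}B_i^{1+2/(5d)}$. Summing over $i$ proves (B3).

### 3. Iteration

For $n\ge0$, set $\ell_n=\frac34-2^{-n-2}$, $t_n=\frac12-2^{-n-1}$, and

$$
U_n=\frac1m\big|\{(t,x,v):t_n\le t\le1,\ p>\ell_n\}\big| .
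$$

Then $U_n\le U_0\le2$. We may assume that every $U_n$ is positive, since otherwise the conclusion already holds.

For $\phi=(p-\ell_n)_+$, there is $t'\in[t_n,t_{n+1}]$ with $\|\phi_{t'}\|_2^2\le2^{n+2}mU_n$. Since $p>1/2$ wherever $\phi>0$, Hölder's inequality gives

$$
\iint|g|\phi^2\le2mGU_n^{1-1/q}.
$$

Choose $R=2(1+G)U_n^{-1/q}\ge1$, so that $B\le C2^nmU_n$. On $\{p>\ell_{n+1}\}$ we have $\phi\ge2^{-n-3}$. Hence (B3) implies

$$
U_{n+1}\le C^{n+1}\big[m^{1/d}(1+G)\big]^{2/5}\,U_n^{1+\frac25\left(\frac1d-\frac1q\right)} .
$$

The exponent exceeds one. For sufficiently small $c_d$, (B2) therefore forces $U_n\to0$. Thus $p\le3/4$ for a.e. $t\ge1/2$, and also at $t=1$ by continuity in $L^2$. ∎

## Appendix C: The Force in a Dilute Swarm

We prove Lemma 3. Let $n_i(t)$ be the mass of $\rho_t$ in the cube $i+[0,1)^d$, and put $N=\sup_{i,t}n_i(t)$. Splitting the velocities at $|v|=R$ gives $n_i\le CFR^d+A^2/R^2$. Optimizing over $R$ yields

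$$
N\le C(F^2A^{2d})^{1/(d+2)}. \tag{C1}
$$

By (2), we have $|g|\le C\sum_le^{-c|i-l|}n_l$ on cube $i$. Hölder's and Young's inequalities, followed by (C1), give

$$
\int|g|^{d+2}\rho\le C\sum_in_i^{d+3}\le CF^{2-2/d}A^{2d-2}\sum_in_i^{2+2/d}. \tag{C2}
$$

With $h(x)=x/\langle x\rangle$, define $\mathcal M(t)=\int j\cdot(h*\rho)\,dx$. Then $|\mathcal M|\le A$, and (16) gives

$$
\dot{\mathcal M}=\frac12\iint(v-\tilde v)\cdot\nabla h(x-\tilde x)(v-\tilde v)\,p\,\tilde p+Z,
\qquad Z=\int\rho\bar b\cdot(h*\rho),
$$

where $\tilde p=p_t(\tilde x,\tilde v)$.

Since $\nabla h(x)\ge\langle x\rangle^{-3}\mathrm{Id}$, we may keep only pairs in the same cube. Within cube $i$, any velocity ball of radius $c(n_i/F)^{1/d}$ contains mass at most $n_i/2$. The first term in $\dot{\mathcal M}$ is thus at least $cF^{-2/d}\sum_in_i^{2+2/d}$. Integrating in time and using (C2), we obtain

$$
\Gamma^{d+2}\le CF^2A^{2d-2}\,\frac1\tau\Big(A+\int_0^\tau|Z|\,dt\Big). \tag{C3}
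$$

In case (ii), $\int_0^\tau|Z|\,dt\le A$, and the claim follows.

In case (i) with $d\ge2$, we use

$$
|Z|\le\|g\|_\infty\le CN\le CA^2F^{2/(d+2)}.
$$

For $d=1$, we use in addition that $W'$ is odd. The function $\psi=h*\rho$ satisfies $\|\psi'\|_\infty\le CN$, so

$$
|Z|=\frac12\Big|\iint W'(x-\tilde x)\big(\psi(x)-\psi(\tilde x)\big)\rho(x)\rho(\tilde x)\,dx\,d\tilde x\Big|
\le CN^2\le CA^2F^{4/3}.
$$

For $F\le1$, these bounds give $F^{1-2/d}|Z|\le CA^2F^{1/3}$ in every dimension. Also $F^{1-2/d}\le F^{-1/d}$. Multiplying (C3) by $F^{-(d+2)/d}$ proves (i). ∎
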